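\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\begin{document}

\title{When to Stop Waiting: Timestamp-Aware Replication for Minimizing the Age-of-Information under the Pull Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Pull model of Sang, Li, and Ji, a user replicates a request to $n$ servers and waits for a fixed number of responses. The number that minimizes the expected Age-of-Information (AoI) is known for identical servers with Poisson updates and exponential response times. We minimize the expected AoI over \emph{all} causal rules for ending the wait. We give an explicit optimal rule for independent, possibly heterogeneous servers whose response times have nonincreasing hazard rates. In the original model, we obtain the minimum in closed form. For every $n\ge2$, the best fixed number loses a factor strictly between $1$ and $\sqrt2$, and for fixed rates this factor tends to $\sqrt2$ as $n$ grows. With heterogeneous servers, the factor is unbounded. We then consider response-time densities that begin with a common power law, as in the Gamma, Weibull, and uniform families. Under regularity and moment conditions, we determine the optimal AoI and the best fixed number to first order as $n\to\infty$. Under the same conditions, a single scheme that knows only $n$ attains the first-order optimum within one request.
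\end{abstract}

\section{Introduction}
A stock quote or a sensor reading loses value as it gets older. The \emph{Age-of-Information (AoI)} measures this staleness by the time that has passed since the information was generated \cite{kaul}. In many services, the age matters only when a user asks for the information \cite{sang,ildiz}. Sang, Li, and Ji \cite{sang} described such services by the \emph{Pull} model. A user sends the same request to $n$ servers, collects the first $k$ responses, and keeps the freshest. For identical servers with Poisson updates and exponential response times, they computed the expected AoI and found the best number $k^*$.

The closest subsequent work is the journal version by Li et al.\ \cite{li}. It treats an exponential utility of the AoI and uses bandit algorithms to learn a good $k$ over repeated requests. In both papers, $k$ is chosen before any response arrives. Heterogeneous servers are left unresolved in \cite{li}. In \cite{sang}, Gamma response times are only simulated, and dynamic schemes that need no knowledge of the distributions are proposed as future work.

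Fixing $k$ discards information that the user already has. To select the freshest response, the user must read the timestamps. If an early response is very fresh, further waiting can hardly help. If the first $k$ responses are all stale, it pays to continue. \emph{We therefore ask for the best of all rules that decide when to stop from the responses seen so far, and for how much such a rule gains over $k^*$.}

Related waiting problems arise in data aggregation, where the reward depends on the time and the number of responses \cite{broder}, in distributed retrieval \cite{hosanagar}, and in relay selection \cite{naveen}. The contrast between fixed-sample and sequential search goes back to \cite{stigler,mccall}. An algorithm for ski rental with decreasing buying costs gives a distribution-free rule within a factor $e/(e-1)$ of the best stopping time in hindsight \cite{chawla,correa}. Our analysis uses several classical ideas: monotone stopping problems \cite{crs,ross}, reservation values and their cost accounting \cite{weitzman,kww}, differential equations for stopping a Poisson stream \cite{elfving}, and Poisson approximation of stopping problems \cite{kuhne,faller}.

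We make three contributions, all for independent servers. \emph{First}, we show that the problem is monotone when the response times have nonincreasing hazard rates, even for heterogeneous servers with general updating processes. The classical tools then give an optimal scheme for every $n$, and a closed-form AoI in the model of \cite{sang} (Theorems~\ref{thm:aoi} and~\ref{thm:opt}). \emph{Second}, we prove that in that model this scheme strictly improves on $k^*$ for all $n\ge2$ and all rates, and that the supremum of the improvement ratio is exactly $\sqrt2$ (Theorem~\ref{thm:gain}). \emph{Third}, we replace the hazard-rate assumption by a local power-law condition, Condition (P) of Section~\ref{sec:ext}, which admits Gamma response times and heterogeneous servers. As $n\to\infty$, we find the exact leading constants of the optimal AoI, of $k^*$, and of the AoI under $k^*$ (Theorem~\ref{thm:general}). We also attain the optimal constant without knowing any distribution (Theorem~\ref{thm:free}).

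Section~\ref{sec:model} sets up the problem. Section~\ref{sec:aoi} evaluates an arbitrary scheme, and Section~\ref{sec:opt} finds the optimal scheme and its gain. Section~\ref{sec:ext} treats more general and unknown distributions. Numerical values and concluding remarks appear in Sections~\ref{sec:num} and~\ref{sec:con}.

\section{System Model}\label{sec:model}
At time $0$, the user sends one request to each of $n$ servers. Let $X_i\ge0$ be the AoI at server $i$ at that moment, with distribution function $F_i$. The response of server $i$ arrives at time $R_i>0$ and reveals $i$ and $X_i$. The response time has distribution function $G_i$, density $g_i$, and hazard rate $h_i=g_i/(1-G_i)$. Throughout, the $2n$ variables $X_i,R_i$ are independent and have finite means. In the \emph{basic model}, which is that of \cite{sang}, each $X_i$ is exponential with rate $\lambda$ and each $R_i$ is exponential with rate $\mu$.

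Let $(j)$ be the index of the $j$-th server to respond, and define
\[
M(t)\triangleq\min\{X_i:R_i\le t\},\qquad M_k\triangleq M(R_{(k)}),
\]
where $\min\emptyset=\infty$. A \emph{scheme} is a possibly randomized stopping time $\tau$ of the observed history with $R_{(1)}\le\tau\le R_{(n)}$. It may stop between two responses. As in \cite{sang}, requests are not resent. The AoI at the user's side is
\[
\Delta_\tau\triangleq\tau+M(\tau),
\]
and the optimal expected AoI is $\Delta^*\triangleq\inf_\tau\bE[\Delta_\tau]$.

The $(n,k)$ scheme is $\tau=R_{(k)}$. We write $\Delta(k)$ for its AoI and $k^*$ for a minimizer of $\bE[\Delta(k)]$. In the basic model, \cite[Theorem~1]{sang} states that
\begin{equation}\label{eq:fixed}
\bE[\Delta(k)]=\sum_{j=0}^{k-1}\frac1{(n-j)\mu}+\frac1{k\lambda}.
\end{equation}
We study three questions. \emph{What is the expected AoI of a given scheme? Which scheme is optimal, and how large is the improvement ratio $\rho\triangleq\bE[\Delta(k^*)]/\Delta^*$? Can the optimum be approached when the distributions are unknown?}

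\section{Expected AoI}\label{sec:aoi}
If the smallest age received so far is $y$, a response from server $i$ lowers it on average by
\[
\psi_i(y)\triangleq\bE[(y-X_i)^+]=\int_0^yF_i(x)\,dx .
\]
For $t\ge R_{(1)}$, we define the \emph{improvement rate}
\[
I(t)\triangleq\sum_{i:R_i>t}h_i(t)\,\psi_i(M(t)).
\]

\begin{theorem}\label{thm:aoi}
Every scheme $\tau$ satisfies
\[
\bE[\Delta_\tau]=\bE[\Delta(1)]+\bE\Big[\int_{R_{(1)}}^{\tau}(1-I(t))\,dt\Big].
\]
\end{theorem}

\begin{proof}
By independence, the pairs $(R_i,X_i)$ form a marked point process with intensity $\sum_{i:R_i\ge t}h_i(t)\,dt\,dF_i(x)$. The compensation formula \cite[Ch.~VIII]{bremaud} states that, for every stopping time $T$ and every nonnegative predictable $\phi$,
\begin{equation}\label{eq:comp}
\bE\sum_{i:R_i\le T}\phi(R_i,X_i)=\bE\int_0^T\sum_{i:R_i>t}h_i(t)\int\phi(t,x)\,dF_i(x)\,dt .
\end{equation}
Take $T=\tau$, and let $\phi(t,x)=(M(t-)-x)^+$ for $t>R_{(1)}$ and $\phi=0$ otherwise. The sum on the left telescopes, so $\bE[M_1-M(\tau)]=\bE\int_{R_{(1)}}^\tau I(t)\,dt$. This quantity is finite. Subtracting it from $\bE[\tau-R_{(1)}]$ gives the result.
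\end{proof}

\emph{Remark.} This is an instantaneous form of the tradeoff in \cite{sang}. Waiting adds age at rate $1$ and removes age at expected rate $I(t)$.

\section{Optimal Replication Scheme}\label{sec:opt}
We now minimize the expression in Theorem~\ref{thm:aoi}. In the basic model, every $\psi_i$ equals $\psi(y)=y-(1-e^{-\lambda y})/\lambda$. For that model, define thresholds $0<\theta_0<\dots<\theta_{n-1}<\theta_n=\infty$ by
\[
\psi(\theta_k)=\frac1{(n-k)\mu},\qquad 0\le k\le n-1.
\]

\begin{theorem}\label{thm:opt}
(i) If each $h_i$ is nonincreasing and right-continuous on $(0,\infty)$, then $\tau^*\triangleq\inf\{t\ge R_{(1)}:I(t)\le1\}$ is optimal among all schemes.

(ii) In the basic model, $\tau^*$ stops at the first response $k$ for which $M_k\le\theta_k$, and
\begin{equation}\label{eq:closed}
\Delta^*=\theta_0+\sum_{k=1}^n\frac{e^{-k\lambda\theta_{k-1}}-e^{-k\lambda\theta_k}}{k\lambda}.
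\end{equation}
\end{theorem}

\begin{proof}
(i) As $t$ increases, the sum defining $I(t)$ loses terms, and no remaining term increases. Thus $I$ is nonincreasing and right-continuous, with $I(R_{(n)})=0$. The integrand $1-I(t)$ is therefore negative before $\tau^*$ and nonnegative afterwards. By Theorem~\ref{thm:aoi},
\begin{equation}\label{eq:loss}
\bE[\Delta_\tau]-\bE[\Delta_{\tau^*}]=\bE\int_{\min\{\tau,\tau^*\}}^{\max\{\tau,\tau^*\}}|1-I(t)|\,dt\ge0 .
\end{equation}

(ii) Between responses $k$ and $k+1$, we have $I(t)=(n-k)\mu\psi(M_k)$. Hence $\tau^*=R_{(J)}$, where $J=\min\{k:M_k\le\theta_k\}$. The ages $X_{(1)},\dots,X_{(n)}$ are i.i.d.\ and independent of the response times. The wait from response $k-1$ to response $k$ has mean $1/((n-k+1)\mu)=\psi(\theta_{k-1})$, and the event $\{J\ge k\}$ depends only on the first $k-1$ ages. Following the accounting of \cite{kww}, we obtain
\[
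\bE[\tau^*]=\sum_{k=1}^n\bP(J\ge k)\,\psi(\theta_{k-1})=\bE\sum_{k=1}^J(\theta_{k-1}-X_{(k)})^+ .
\]
All ages received before response $J$ exceed $\theta_{J-1}$. So only the term $k=J$ can be nonzero, and
\[
M_J+(\theta_{J-1}-X_{(J)})^+=\max\{M_J,\theta_{J-1}\}=\min_{k\le J}\max\{X_{(k)},\theta_{k-1}\}.
\]
This value is at most $\theta_J$, so including the indices $k>J$ does not change the minimum. Therefore
\begin{equation}\label{eq:Z}
\Delta^*=\bE[Z],\qquad Z\triangleq\min_{1\le k\le n}\max\{X_{(k)},\theta_{k-1}\}.
\end{equation}
Let $N(x)$ be the number of thresholds among $\theta_0,\dots,\theta_{n-1}$ that are at most $x$. Then $\bP(Z>x)=e^{-\lambda xN(x)}$, and integration over $x$ gives Eq.~\eqref{eq:closed}.
\end{proof}

\emph{Remark.} Suppose that server $i$ has Poisson updates of rate $\lambda_i$ and an exponential response time of rate $\mu_i$. Then the user should stop at the first response after which
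\[
\sum_{i\text{ pending}}\mu_i\Big(M-\frac{1-e^{-\lambda_iM}}{\lambda_i}\Big)\le1,
\]
where $M$ is the smallest age received. This test takes $O(n)$ operations. It avoids the enumeration of $\binom nk$ response sets that \cite{li} identifies as the obstacle for heterogeneous servers.

The next theorem determines how much the optimal scheme gains over $k^*$.

\begin{theorem}\label{thm:gain}
(i) In the basic model, $1<\rho<\sqrt2$ for all $n\ge2$ and all $\lambda,\mu>0$.

(ii) In the basic model with $\lambda$ and $\mu$ fixed, $\Delta^*\sim\sqrt{2/(n\lambda\mu)}$ and $\rho\to\sqrt2$ as $n\to\infty$.

(iii) For heterogeneous servers with Poisson updates and exponential response times, $\rho$ is unbounded, even for $n=2$.
\end{theorem}

\begin{proof}
(i) Apply Eq.~\eqref{eq:loss} to $\tau=R_{(k)}$. The integral is positive on the event $\{M_k>\theta_k\}$ if $k<n$, and on the event $\{M_{n-1}<\theta_{n-1}\}$ if $k=n$. These events have positive probability, so $\rho>1$.

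For the upper bound, choose the time unit so that $\lambda=1$. We regard $\Delta^*$ and $A\triangleq\bE[\Delta(k^*)]$ as functions of $\beta=1/\mu\ge0$. Let $\beta_0=\infty$ and $\beta_k=(n-k)/(k(k+1))$ for $1\le k\le n$. By Eq.~\eqref{eq:fixed}, the number $k$ is optimal for $\beta_k\le\beta\le\beta_{k-1}$, so $A$ is affine on this interval. By Theorem~\ref{thm:opt}, $\Delta^*$ is a minimum over rules that choose the number of responses from the ages alone. Each such rule has an expected AoI that is affine in $\beta$, so $\Delta^*$ is concave. Thus $\sqrt2\Delta^*-A$ is concave on each interval. It is positive at $\beta_n=0$, where $A=\Delta^*=1/n$. It remains to prove positivity in two cases.

\emph{Case 1: $\beta\ge\beta_1$.} Here $A=1+c$ with $c=\beta/n\ge1/4$. Also $\psi(\theta_1)\ge1/2>\psi(\ln3)$, so $\theta_1>\ln 3$. Since $Z\ge\min\{X_{(1)},\theta_1\}+(\theta_0-X_{(1)})^+$, we have $\Delta^*\ge1-e^{-\theta_1}+c>2/3+c$. Hence $\rho<(1+c)/(2/3+c)\le15/11<\sqrt2$.

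\emph{Case 2: $\beta=\beta_k$ with $2\le k\le n-1$.} We first bound $\Delta^*$ from below. The function $3x^2-(6+2x)\psi(x)$ and its derivative vanish at $0$, and its second derivative is $2-2(1+x)e^{-x}\ge0$. Hence $x/\psi(x)\ge2/x+2/3$. Since $N(x)\le(n+1-\beta/\psi(x))^+$, it follows that $xN(x)\le\varphi(x)^+$, where
\[
\varphi(x)\triangleq(n+1)x-\beta\Big(\frac2x+\frac23\Big)
\]
is an increasing concave bijection from $(0,\infty)$ to $\mathbb R$. Thus $Z$ stochastically dominates $\varphi^{-1}(\xi)$, where $\xi$ is exponential with mean $1$. Jensen's inequality gives $\Delta^*\ge\varphi^{-1}(1)$. It now suffices to show that $\varphi(A/\sqrt2)<1$.

Put
\[
m=n-k,\qquad P=k(k+1),\qquad D=\sum_{j=1}^k\frac j{m+j},\qquad B=2k+1-D\ge3.
\]
Then $\beta=m/P$, and Eq.~\eqref{eq:fixed} gives $A=B/P$. Using $4P=(B+D)^2-1$, we find
\begin{equation}\label{eq:phi}
\sqrt2\,P\,\varphi(A/\sqrt2)=(k+1)(2k+1)-(2m+k+1)D-m\Big(\frac{D^2-1}B+\frac{2\sqrt2}3\Big).
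\end{equation}
The last subtracted term is at least $2\sqrt2/3$. For $m=1$, this holds because $D\ge\frac12+\frac23>1$. For $m\ge2$, the term is at least $2(2\sqrt2-1)/3$. Next, the Cauchy--Schwarz inequality gives
\[
D\ge\frac{(\sum_{j=1}^kj)^2}{\sum_{j=1}^kj(m+j)}=\frac{3P}{6m+4k+2},
\qquad\text{so}\qquad
\frac{(2m+k+1)D}P\ge\frac{6m+3k+3}{6m+4k+2}\ge\frac{3k+9}{4k+8}.
\]
Substituting both bounds into Eq.~\eqref{eq:phi} yields
\[
\sqrt2\,\varphi(A/\sqrt2)\le\frac54+\frac{k+8}{4k(k+2)}-\frac{2\sqrt2}{3k(k+1)}.
\]
The right side is below $1.406$ for $k=2$, below $1.355$ for $k=3$, and below $\frac54+\frac18$ for $k\ge4$. Each of these is less than $\sqrt2$, which proves (i).

(ii) Let $j=\lceil n^{2/3}\rceil$. For large $n$, Eq.~\eqref{eq:Z} gives $\theta_0\le Z\le\theta_j+M_{j+1}$. Since $\psi(y)\sim\lambda y^2/2$ as $y\to0$, both $\theta_0$ and $\theta_j$ are asymptotic to $\sqrt{2/(n\lambda\mu)}$, while $\bE[M_{j+1}]=O(n^{-2/3})$. This proves the first claim. By Eq.~\eqref{eq:fixed}, $\bE[\Delta(k)]\ge k/(n\mu)+1/(k\lambda)\ge2/\sqrt{n\lambda\mu}$ for every $k$. Together with (i), this gives $\rho\to\sqrt2$.

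(iii) Take $(\lambda_1,\mu_1)=(1,1)$ and $(\lambda_2,\mu_2)=(\epsilon^2,\epsilon)$. Waiting for server $1$ gives $\Delta^*\le2$. On the other hand, $\bE[\Delta(1)]\ge\frac{\epsilon}{1+\epsilon}\epsilon^{-2}$ and $\bE[\Delta(2)]\ge1/\epsilon$. Let $\epsilon\to0$.
\end{proof}

\emph{Remark.} By part (ii), the optimal scheme asymptotically matches the $(n,k^*)$ scheme with half as many servers. The same limit $\sqrt2$ arises in classical search with uniform prices and a small constant sampling cost \cite{stigler,mccall}. Part (i) shows that it bounds the gain for every finite system in the basic model, where the cost of one more response keeps rising.

\section{Extensions}\label{sec:ext}
Uniform response times, and Gamma response times with shape above one, have increasing hazard rates. Theorem~\ref{thm:opt} does not apply to them, because $I(t)$ can rise again after falling below $1$. We solve these cases for large $n$, and then remove the need to know the distributions.

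\textbf{More general response times.} We take the first $n$ servers of an infinite sequence with the following property.

\emph{Condition (P).} There are constants $a\ge0$ and $\alpha,\kappa>0$, and numbers $\lambda_i,\gamma_i$ bounded away from $0$ and $\infty$, such that $R_i>a$, $\sup_i\bE[R_i^2+X_i^2]<\infty$, and, uniformly in $i$ as $t,x\downarrow0$,
\[
g_i(a+t)=\alpha\gamma_it^{\alpha-1}(1+O(t^\kappa)),\qquad F_i(x)=\lambda_ix\,(1+o(1)).
\]

A stationary renewal updating process with rate $\lambda_i$ has such an $F_i$ if its inter-update times are positive and have a finite third moment. Gamma and Weibull response times with shape $\alpha$ have such a $g_i$, and so do uniform and shifted exponential response times, with $\alpha=1$. Any finite collection of these server types with common $a$ and $\alpha$ satisfies (P).

Define
\[
\nu=\frac1{\alpha+1},\qquad Q=\sum_{i=1}^n\gamma_i,\qquad W=\sum_{i=1}^n\lambda_i\gamma_i,\qquad\sigma=W^{-\nu}=\Theta(n^{-\nu}),
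\]
and the constants
\[
\bar C_\alpha=(\alpha+1)\alpha^{\nu-1},\qquad
C_\alpha=\begin{cases}(2/\alpha)^{1-\nu}\,\Gamma(2\nu),&\alpha\le1,\\[1mm]
\Big(\dfrac2{\alpha\nu^2}\Big)^{\nu}\dfrac{\Gamma(1+\nu)}{\Gamma(1-\nu)},&\alpha\ge1.\end{cases}
\]
Let $w(t)=\sqrt{2/\alpha}\;t^{(1-\alpha)/2}$ and $z(t)=\nu\sqrt{2\alpha}\;t^{(\alpha+1)/2}$. With $K_p$ the modified Bessel function of the second kind, our stopping curve is
\[
b_\alpha(t)=\begin{cases}w(t),&\alpha\le1,\\ w(t)\,K_\nu(z(t))/K_{1-\nu}(z(t)),&\alpha\ge1.\end{cases}
\]
We first study this curve in a limiting system. There, the pairs $(R_i,X_i)$ are the points of a Poisson process $\Pi$ on $[0,\infty)^2$ with intensity $\alpha t^{\alpha-1}dt\,dx=2w(t)^{-2}dt\,dx$.

\begin{lemma}\label{lem:curve}
(i) The function $b_\alpha(t)$ is jointly continuous in $\alpha,t>0$. For $\alpha$ in a compact subset of $(0,\infty)$, there are $c_1,c_2>0$ such that $b_\alpha(t)\ge c_1t^{(1-\alpha)/2}$ for $t\ge1/2$ and $b_\alpha(t)\le c_2(1+t)$ for $t>0$. For $\alpha\ge1$,
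\begin{equation}\label{eq:ode}
b_\alpha'=b_\alpha^2/w^2-1\le0,\qquad b_\alpha(0+)=C_\alpha .
\end{equation}
(ii) In the limiting system, $\tau_\infty=\inf\{t>0:M(t)\le b_\alpha(t)\}$ has expected AoI $C_\alpha$.
\end{lemma}

\begin{proof}
(i) We use the following facts for $z>0$ \cite[Ch.~10]{dlmf}. The function $K_p(z)$ is positive, jointly continuous, and increasing in $p\ge0$. It satisfies $(z^pK_p)'=-z^pK_{1-p}$. For $p>0$, $z^pK_p(z)\to2^{p-1}\Gamma(p)$ as $z\to0$. Finally, $K_0(z)/K_1(z)\to1$ as $z\to\infty$.

Let $\alpha\ge1$. We have $z'=1/w$ and $w=cz^{2\nu-1}$ with $c=\sqrt{2/\alpha}\,(\nu\sqrt{2\alpha})^{1-2\nu}$. Hence $b_\alpha=c\,z^\nu K_\nu/(z^{1-\nu}K_{1-\nu})$. Differentiating this quotient gives the differential equation, and letting $z\to0$ gives the initial value. Since $\nu\le1/2$, we have $wK_0/K_1\le b_\alpha\le w$. This yields the lower bound and $b_\alpha'\le0$, and hence $b_\alpha\le C_\alpha$. For $\alpha\le1$, the bounds follow directly from $b_\alpha=w$. The two definitions agree at $\alpha=1$, which gives continuity.

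(ii) Write $b=b_\alpha$. If $\alpha\ge1$, the curve is nonincreasing, so $\tau_\infty$ is the time of the first point below it. Thus $S(t)\triangleq\bP(\tau_\infty>t)=\exp(-\int_0^t2b/w^2)$, which tends to $0$ by (i). Given $\tau_\infty=t$, the accepted age is uniform on $[0,b(t)]$. By Eq.~\eqref{eq:ode}, the expected AoI is
\[
\int_0^\infty S\,(1+b^2/w^2)\,dt=-\int_0^\infty(Sb)'\,dt=C_\alpha .
\]
If $\alpha<1$, then $b=w$ is increasing and $\bP(\tau_\infty>t)=e^{-t^\alpha w(t)}$. The compensation formula for $\Pi$ gives $\bE[\tau_\infty]=\bE\sum_{R_i\le\tau_\infty}(w(R_i)-X_i)^+$. Only a point arriving at $\tau_\infty$ can contribute, and the sum equals $w(\tau_\infty)-M(\tau_\infty)$. The expected AoI is therefore
\begin{equation}\label{eq:int}
\bE[w(\tau_\infty)]=\int_0^\infty e^{-x\,w^{-1}(x)^\alpha}dx=\int_0^\infty e^{-x(\alpha x^2/2)^{\alpha/(1-\alpha)}}dx=C_\alpha .\qedhere
\end{equation}
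\end{proof}

We record three consequences of (P) for use in both proofs below. Subtracting $a$ from all response times lowers the AoI of every scheme by $a$, so we take $a=0$. We call an event \emph{negligible} if its probability is $O(n^{-p})$ for every $p$.
\begin{enumerate}
\item[(F1)] Every scheme has $\Delta_\tau\le\sum_i(R_i+X_i)$, and this sum has second moment $O(n^2)$. By the Cauchy--Schwarz inequality, a negligible event contributes $o(\sigma)$ to $\bE[\Delta_\tau]$.
\item[(F2)] Measure times and ages in units of $\sigma$. The probabilities that $(R_i,X_i)$ lies in $[0,t]\times[0,x]$ tend to $0$ uniformly in $i$, and their sum tends to $t^\alpha x$. By the Poisson limit theorem for independent rare points \cite[Ch.~16]{kallenberg}, the point process of these pairs converges in distribution to $\Pi$.
\item[(F3)] In the same units, let $d=\delta/\sigma$ for a sufficiently small fixed $\delta>0$. Then $\bP(R_{(n)}\le d)\le2^{-n}$. For $t,x\le d$, the sum in (F2) is at least $t^\alpha x/2$, so $\bP(M(t)>x)\le e^{-t^\alpha x/2}$.
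\end{enumerate}

\begin{theorem}\label{thm:general}
Under Condition (P), as $n\to\infty$,
\[
\Delta^*=a+(C_\alpha+o(1))\sigma,\qquad
\bE[\Delta(k^*)]=a+(\bar C_\alpha+o(1))\sigma,\qquad
k^*\sim Q\,(\alpha/W)^{1-\nu}.
\]
Moreover, $C_\alpha<\bar C_\alpha$ for every $\alpha>0$.
\end{theorem}

\begin{proof}
The upper bound on $\Delta^*$ follows from Theorem~\ref{thm:free} below, whose proof does not use the present theorem.

\emph{Lower bound on $\Delta^*$.} Fix $\epsilon\in(0,1)$. By (P), there is $\eta>0$ such that $h_i(t)F_i(x)\le(1+\epsilon)\alpha\lambda_i\gamma_it^{\alpha-1}x$ for all $i$ and all $t,x\in(0,\eta]$. In this part, we measure times and ages in units of $\bar\sigma=((1+\epsilon)W)^{-\nu}$ and put $L=\eta/\bar\sigma\to\infty$. In these units,
\begin{equation}\label{eq:dom}
\sum_{i=1}^nh_i(t)\psi_i(y)\le y^2/w(t)^2\qquad\text{for }0<t\le L,\ 0\le y\le L.
\end{equation}
Let $\tau$ be any scheme and let $T=\min\{\tau,L\}$. Considering $\tau\le L$ and $\tau>L$ separately shows that
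\[
(1+\epsilon)\Delta_\tau\ge V\triangleq T+\min\{M(T),\epsilon L\}.
\]

Suppose that $\alpha\ge1$, and take $n$ so large that $\epsilon L\ge C_\alpha$. The process $Y(t)=\min\{M(t),b_\alpha(t)\}$ starts at $C_\alpha$ and is nonincreasing. Between responses, it is absolutely continuous and satisfies $1+Y'\ge Y^2/w^2$ almost everywhere. Indeed, equality holds by Eq.~\eqref{eq:ode} while $Y$ follows the curve, and otherwise $Y'=0$ and $Y\le w$. Hence
\[
V\ge T+Y(T)\ge C_\alpha+\int_0^T\frac{Y^2}{w^2}\,dt-\sum_{i:R_i\le T}(Y(R_i-)-X_i)^+ .
\]
By Eqs.~\eqref{eq:comp} and \eqref{eq:dom}, the expected sum is at most the expected integral. Thus $\bE[V]\ge C_\alpha$.

Suppose that $\alpha<1$, and take $n$ so large that $w(L)\le L$. Eqs.~\eqref{eq:comp} and \eqref{eq:dom} give $\bE[T]\ge\bE\sum_{R_i\le T}(w(R_i)-X_i)^+$. Keeping only the term of the server that attains $M(T)$, if there is one, we get
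\[
\bE[V]\ge\bE[\min\{Z_n,\epsilon L\}],\qquad Z_n\triangleq\min_i\max\{X_i,w(R_i)\}.
\]
This bound does not depend on $\tau$. By (F2), $\bP(Z_n>x)\to\exp(-x\,w^{-1}(x)^\alpha/(1+\epsilon))$. Fatou's lemma and Eq.~\eqref{eq:int} show that the lower limit of the bound is at least $C_\alpha$.

In both cases, returning to the original units gives $\liminf\Delta^*/\sigma\ge(1+\epsilon)^{-1-\nu}C_\alpha$. Now let $\epsilon\to0$.

\emph{The $(n,k)$ schemes.} We use units of $\sigma$. The number of responses by time $u$ is a sum of independent indicators with mean $(1+o(1))Q\sigma^\alpha u^\alpha$, where $Q\sigma^\alpha=\Theta(n^\nu)$. Consider any subsequence of $n$ along which $k/(Q\sigma^\alpha)\to t^\alpha$, and suppose first that $0<t<\infty$. For fixed $0<u<t<v$, Chernoff's bound gives $u<R_{(k)}\le v$ outside a negligible event. In that case,
\[
u+M(v)\le\Delta(k)\le v+M(u).
\]
By (F2) and (F3), the event $\{M(u)>d\}$ is negligible and $\bE[\min\{M(u),d\}]\to u^{-\alpha}$, and likewise for $v$. Using (F1) and letting $u,v\to t$, we obtain $\bE[\Delta(k)]\to t+t^{-\alpha}$. If $t=0$ or $t=\infty$, the bounds $\Delta(k)\ge M(v)$ and $\Delta(k)\ge u$, respectively, show that the limit is infinite. The function $t+t^{-\alpha}$ has its unique minimum $\bar C_\alpha$ at $t=\alpha^\nu$. Since $[0,\infty]$ is compact, both claims about $k^*$ follow.

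\emph{Strict inequality.} For $\alpha\le1$, we have $\bar C_\alpha/C_\alpha=2^\nu/\Gamma(1+2\nu)$. This exceeds $1$ because $\Gamma$ is strictly log-convex on $[1,3]$. For $\alpha\ge1$,
\[
\frac{\bar C_\alpha}{C_\alpha}=(1-\nu)^{2\nu-1}\,2^{-\nu}\,\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}.
\]
The first factor is at least $1$. The Taylor series of $\ln\Gamma(1-\nu)-\ln\Gamma(1+\nu)$ has nonnegative coefficients, and its linear coefficient is twice Euler's constant, which exceeds $\ln2$. So the product exceeds $1$.
\end{proof}

\textbf{Unknown distributions.} The curve depends on the system only through $a$, $\alpha$, and $\sigma$. A good scheme waits for polynomially many responses, so a vanishing fraction of them can be used to estimate these quantities. Let $\ell=\lceil e^{\sqrt{\ln n}}\rceil$ and $j=\lceil\sqrt\ell\,\rceil$. The scheme $\hat\tau$ waits for all responses if $n<2\ell$, and otherwise proceeds as follows.
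\begin{enumerate}
\item Wait for $2\ell$ responses. Let $T_1=R_{(\ell)}-R_{(1)}$ and $T_2=R_{(2\ell)}-R_{(1)}$. Let $U$ be the $j$-th smallest age among the first $\ell$ responses.
\item Compute
\[
\hat\alpha=\frac{\ln2}{\ln(T_2/T_1)},\qquad\hat W=\frac j{U\,T_1^{\hat\alpha}},\qquad\hat\sigma=\hat W^{-1/(\hat\alpha+1)}.
\]
\item Stop at the first $t\ge R_{(2\ell)}$ with $M(t)\le\hat b(t)\triangleq\hat\sigma\,b_{\hat\alpha}\big((t-R_{(1)})/\hat\sigma\big)$, or at $R_{(n)}$ if that comes first.
\end{enumerate}
Here $\hat\alpha$ is a quantile-ratio estimator of the kind introduced by Pickands \cite{pickands}.

\begin{theorem}\label{thm:free}
The scheme $\hat\tau$ uses only $n$ and the responses to the current request. For every sequence of servers satisfying Condition (P),
\[
\bE[\Delta_{\hat\tau}]=a+(C_\alpha+o(1))\sigma\qquad\text{as }n\to\infty .
\]
\end{theorem}

\begin{proof}
The scheme measures time from $R_{(1)}$, so we may again take $a=0$.

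\emph{Step 1: the estimates.} Each statement in this step holds outside a negligible event. Note that $\ell=n^{o(1)}$ and that every positive power of $\ell$ grows faster than $\ln n$. For real $k>0$, let $t_k=(k/Q)^{1/\alpha}$. For $k\le3\ell$, the number of responses by time $t_k$ has mean $k(1+O(t_k^\kappa))=k(1+o(\ell^{-1/3}))$. Chernoff's bound therefore gives, with failure probability $e^{-\Omega(\ell^{1/3})}$,
\[
R_{(1)}\le t_j,\qquad R_{(k)}=t_k(1+O(\ell^{-1/3}))\quad\text{for }k\in\{\ell,2\ell\},
\]
with deterministic implied constants. In particular, $R_{(2\ell)}=n^{-1/\alpha+o(1)}=o(\sigma)$. With $q=\min\{1/3,1/(2\alpha)\}$, we get $T_1=t_\ell(1+O(\ell^{-q}))$ and $T_2=t_{2\ell}(1+O(\ell^{-q}))$. Hence $\hat\alpha-\alpha=O(\ell^{-q})=o(1/\ln n)$. Since $|\ln t_\ell|=O(\ln n)$, this implies $T_1^{\hat\alpha}=(1+o(1))t_\ell^\alpha$.

Fix $\epsilon\in(0,1)$ and let $x_0=j/(Wt_\ell^\alpha)$, which is $\Theta(j/\ell)$ and tends to $0$. Let $t^-$ and $t^+$ be the deterministic lower and upper bounds on $R_{(\ell)}$ obtained above. The numbers of pairs $(R_i,X_i)$ in $[0,t^-]\times[0,(1+\epsilon)x_0]$ and in $[0,t^+]\times[0,(1-\epsilon)x_0]$ have means $(1+\epsilon+o(1))j$ and $(1-\epsilon+o(1))j$. By Chernoff's bound, the first number exceeds $j$ and the second is below $j$. So $|U/x_0-1|\le\epsilon$, and $\hat W/W=(1+o(1))x_0/U$. Also $(\hat\alpha-\alpha)\ln W=o(1)$. We conclude that, for every fixed $\epsilon>0$, the event
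\begin{equation}\label{eq:est}
\max\{|\hat\alpha-\alpha|,\ |\hat\sigma/\sigma-1|,\ R_{(2\ell)}/\sigma\}>\epsilon
\end{equation}
is negligible.

\emph{Step 2: convergence in distribution.} From now on, we use units of $\sigma$. By (F2), (F3), Step~1, and Skorokhod's representation, we may assume that almost surely the points converge to $\Pi$, that $(\hat\alpha,\hat\sigma,R_{(2\ell)})\to(\alpha,1,0)$, and that $R_{(n)}\to\infty$. By Lemma~\ref{lem:curve}(i), $\hat b\to b_\alpha$ uniformly on compact subsets of $(0,\infty)$, and eventually $\hat b(t)$ is at most a constant times $1+t$. On a bounded time interval, only finitely many points are therefore relevant, and their limiting arrival times are positive.

Almost surely, no point of $\Pi$ lies on the curve and no two points have the same time. If $\alpha<1$, then also no point arrives exactly when the curve reaches the height of another. So $\tau_\infty$ arises in one of two ways. Either a point arrives strictly below the curve, while all earlier ages have stayed strictly above it up to that time. Or $\alpha<1$, and the strictly increasing curve crosses the smallest earlier age at a time when no point arrives. In both cases, the stopping time and the accepted age vary continuously under small changes of the relevant points and of the curve. Hence $\Delta_{\hat\tau}$ converges in distribution to $\tau_\infty+M(\tau_\infty)$.

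\emph{Step 3: convergence of the means.} Let $\mathcal G$ be the event that $\hat\alpha\in[\alpha/2,2\alpha]$, $\hat\sigma\in[1/2,2]$, $R_{(2\ell)}\le1$, and $R_{(n)}>d$. Its complement is negligible by Eq.~\eqref{eq:est} and (F3). On $\mathcal G$, Lemma~\ref{lem:curve}(i) gives $\hat b(t)\ge c\,t^{1/2-\alpha}$ for $t\ge2$, with a constant $c\in(0,1]$. By (F3),
\[
\bP(\mathcal G,\ \hat\tau>t)\le\bP\big(M(t)>c\,t^{1/2-\alpha}\big)\le e^{-c\sqrt t/2},\qquad 2\le t\le d .
\]
Taking $t=d$ shows that $\mathcal G'=\mathcal G\cap\{\hat\tau\le d\}$ also has a negligible complement. On $\mathcal G'$, the scheme stops before $R_{(n)}$, so $\Delta_{\hat\tau}\le\hat\tau+\hat b(\hat\tau)\le c'(1+\hat\tau)$ for a constant $c'$. The tail bound thus makes $\Delta_{\hat\tau}\mathbf 1_{\mathcal G'}$ uniformly integrable. By Step~2 and Lemma~\ref{lem:curve}(ii), its mean tends to $C_\alpha$. By (F1), the complement of $\mathcal G'$ contributes $o(1)$.
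\end{proof}

\emph{Remark.} Theorems~\ref{thm:general} and~\ref{thm:free} give an asymptotic answer to the closing question of \cite{sang}. For each system satisfying (P) and all sufficiently large $n$, the scheme $\hat\tau$ has a smaller expected AoI than every $(n,k)$ scheme, even when $k$ is chosen with full knowledge of the distributions.

\section{Numerical Results}\label{sec:num}
The values in this section are evaluations of the formulas above, not simulations. We first take the setting $n=20$, $\lambda=1$, $\mu=5$ used in \cite{sang}. Here $k^*=8$ and $\bE[\Delta(k^*)]\approx0.224$, whereas Eq.~\eqref{eq:closed} gives $\Delta^*\approx0.172$. Thus $\rho\approx1.30$, and much of the limiting gain is already present with twenty servers.

Table~\ref{tab} lists the constants of Theorem~\ref{thm:general}. For identical servers, $\sigma$ is proportional to $n^{-1/(\alpha+1)}$. To match the optimal AoI, the best fixed-number scheme therefore needs asymptotically $(\bar C_\alpha/C_\alpha)^{\alpha+1}$ times as many servers. The last row has the Gamma shape simulated in \cite{sang}, for which this factor exceeds three.

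\begin{table}[h]
\centering
\caption{Leading constants of the AoI in excess of the minimum delay $a$.}\label{tab}
\begin{tabular}{lccccc}
\hline
Response time&$\alpha$&Best fixed number, $\bar C_\alpha$&Optimal, $C_\alpha$&$\bar C_\alpha/C_\alpha$&Server factor\\
\hline
Gamma, shape $1/2$&$1/2$&1.890&1.418&1.333&1.54\\
Exponential or uniform&1&2.000&1.414&1.414&2.00\\
Gamma, shape 2&2&1.890&1.372&1.378&2.62\\
Gamma, shape 5&5&1.569&1.282&1.224&3.36\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We studied the Pull model with independent servers when the user may end the wait by any causal rule. For nonincreasing hazard rates, we found an optimal scheme for every $n$. In the basic model, it strictly improves on the best fixed number of responses for $n\ge2$, and the sharp bound on its gain is $\sqrt2$. Under Condition (P), we found the optimal AoI to first order and attained it without knowledge of the distributions. These last results are asymptotic in $n$, and we have not proved a rate of convergence. It remains open to find an explicit optimal scheme for finite $n$ with increasing hazard rates, and to determine the smallest loss caused by unknown distributions at finite $n$.

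\end{document}
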